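\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tJ}{\widetilde J}
\newcommand{\bu}{\bar u}

\begin{document}

\title[Isoperimetry for radial log-convex measures]{A dimension-free criterion for centered balls to be isoperimetric in a class of log-convex probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the isoperimetric problem for probability densities proportional to $e^{-\Phi(|x|)}$ on $\R^n$, with $\Phi$ concave. We impose a shape condition that is satisfied by $e^{-|x|^q}$, $0<q\le1$, and by $(1+|x|)^{-n-\alpha}$, $\alpha>0$. Let $r_0$ be the mode of $|x|$. If $-r_0^2\Phi''(r_0)$ exceeds an absolute constant, then, for every prescribed measure, the extremal sets are the centered balls of measure at least $1/2$ or their complements. If it is below another absolute constant, then no radial set of measure $1/2$ is extremal. In particular, we solve the problem for $e^{-|x|^q}$ when $n\ge3$ and $q\le n/(n+C)$, and for $(1+|x|)^{-n-\alpha}$ when $n+\alpha\le (n-1)^2/C$. Both ranges are optimal up to the value of $C$. In these ranges we also obtain a quantitative isoperimetric inequality and Cheeger type inequalities with optimal constants.
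\end{abstract}

\maketitle

\section{Introduction}

Beyond dimension one, few probability measures have an isoperimetric problem that can be solved exactly, the main example being the Gaussian measure \cite{borell,ST}. For measures with heavy tails, the isoperimetric profile has mostly been estimated up to multiplicative constants, through weak or weighted functional inequalities \cite{bobkov07,BL,CGGR}.

On the line much more is known. Consider an even probability density that is strictly log-convex on $(0,\infty)$. Its extremal sets are the symmetric intervals of measure at least $1/2$ and their complements. This goes back to Bobkov and Houdr\'e \cite{BH}. Feo, Posteraro and Roberto \cite{FPR} gave a geometric proof and showed, under a mild regularity assumption, that a set of measure $p\le1/2$, deficit $\delta$ and asymmetry $\lambda$ satisfies
\begin{equation}\label{eq:FPR}
\delta\ge c\,\big[(1-\lambda)^2+(1-2p)\big]\lambda^2 .
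\end{equation}
The unusual factor in brackets comes from the change of shape of the extremal sets at $p=1/2$.

\medskip

We ask here when these statements survive in $\R^n$, for $d\mu=Z^{-1}e^{-\Phi(|x|)}dx$ with $\Phi$ increasing and concave. Concavity of $\Phi$ is exactly the condition for all centered balls to be stable \cite[Theorem 3.10]{RCBM}, but it does not decide the question. We work in the class $\mathcal F_n$ of measures for which $-r\Phi''/\Phi'$ takes values in $[0,1)$ and is a non-decreasing concave function of $r\Phi'$. Let $r_0$ be the mode of $|x|$ under $\mu$ and put
\[
D(\mu)=-r_0^2\,\Phi''(r_0).
\]
Our main result (Theorems \ref{th:iso} and \ref{th:break}) is that there are absolute constants $0<c_0<C_0$ with the following properties, for every $n\ge2$ and $\mu\in\mathcal F_n$.
\begin{itemize}
\item If $D(\mu)\ge C_0$, the extremal sets are exactly the centered balls of measure at least $1/2$ and their complements. Moreover \eqref{eq:FPR} holds (Section \ref{sec:quant}).
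\item If $D(\mu)\le c_0$, no radial set of measure $1/2$ is extremal.
\end{itemize}
For $e^{-|x|^q}$ one has $D=(n-1)(1-q)$, and for $(1+|x|)^{-n-\alpha}$ one has $D=(n-1)^2/(n+\alpha)$. So for each fixed $q<1$, and each fixed $\alpha$, the problem is completely solved in all large dimensions. The transition to symmetry breaking takes place when $1-q$ is of order $1/n$, and when $\alpha$ is of order $n^2$. We do not compute $c_0$ and $C_0$, and we leave open the range between them. Since $D(\mu)<n-1$, the first statement needs $n>C_0+1$. A rescaling covers $e^{-|x|^q}$ in every dimension $n\ge3$ when $q$ is small enough (Corollary \ref{cor:ex}).

The proof measures volume by $\nu=|\nabla f|\,dx$, where $f$ is the density of $\mu$, and leaves the perimeter unchanged. By log-convexity, the isoperimetric inequality for $\nu$ is stronger than the one for $\mu$, and the gain gives \eqref{eq:FPR}. The new problem also has a particularly simple second variation. One test function rules out non-radial minimizers of less than half the mass, and two more deal with half the mass. Functional inequalities are derived in Section \ref{sec:func}.

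\medskip

For smooth radial log-convex densities, which increase and have infinite mass, centered balls are isoperimetric by Chambers' theorem \cite{chambers}; see also \cite{FM,FL}. For the densities $|x|^{-p}$, $p>n$, again of infinite mass, complements of balls are isoperimetric \cite{DHHT}. Related comparisons in warped products are in \cite{howe}. Kolesnikov and Zhdanov \cite{KZ} studied $e^{-|x|^q}$, $q\ge1$, numerically in the plane, and observed that circles can be beaten when $q=1$. We are not aware of a published solution, for all values of the measure, for a member of $\mathcal F_n$ with $n\ge2$.

Several of our tools are classical. Monotone changes of the volume weight are used for power weights in \cite{ABCMP}. Comparing profiles through the second variation goes back to Bavard and Pansu \cite{BP}. Test functions built from the normal come from Barbosa and do Carmo \cite{BdC}, and were used in Gauss space by Barchiesi, Brancolini and Julin \cite{BBJ}.

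\section{Radial log-convex measures: definition and basic properties}\label{sec:def}

Let $n\ge2$ and $m=n-1$. Let $\mu$ be a probability measure on $\R^n$ with density $f=Z^{-1}e^{-\Phi(|x|)}$, where $\Phi$ is smooth and $\Phi'>0$ on $(0,\infty)$. The perimeter of a Borel set $E$ is $P(E)=\int_{\partial^ME}f\,d\mathcal H^{n-1}$, where $\partial^ME$ is the essential boundary. Sets are identified up to null sets, and a set is \emph{extremal} if it has least perimeter among the sets of its measure. We write $B_r$ for the centered ball of radius $r$, and $\rho(r)=P(B_r)$, which is also the density of $|x|$. Put
\[
k=r\Phi'(r),\qquad \eps=-\frac{r\Phi''(r)}{\Phi'(r)},\qquad \kappa=1-\eps .
\]
In the variable $s=\log r$, with subscripts denoting derivatives,
\begin{equation}\label{eq:ode}
k_s=\kappa k,\qquad \rho_s=(m-k)\rho .
\end{equation}

\begin{definition}[The class $\mathcal F_n$]
We say that $\mu\in\mathcal F_n$ if $0\le\eps<1$, so that $k$ is increasing, and $\eps$ is a non-decreasing concave function of $k$.
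\end{definition}

For $e^{-|x|^q}$, $0<q\le1$, one has $\eps=1-q$. For $(1+|x|^q)^{-\beta}$, $0<q\le1$, $\beta q>n$, one has $\eps=1-q+k/\beta$. The choice $k=\log(1+r)$ gives a member of $\mathcal F_n$ with log-normal tails.

Let $\mu\in\mathcal F_n$. By \eqref{eq:ode}, $k$ tends to $0$ exponentially as $s\to-\infty$. By integrability, $\sup k>n$. The mode $r_0$ is given by $k=m$. We denote by $\eps_0,\kappa_0,\rho_0$ the values at $r_0$, so that $D=D(\mu)=m\eps_0<m$. Since $\eps$ is non-negative, non-decreasing and concave, $0\le k\,d\eps/dk\le\eps$. Hence
\begin{equation}\label{eq:eps}
\eps_0\min\Big(1,\frac km\Big)\le\eps\le\eps_0\max\Big(1,\frac km\Big),\qquad
-\kappa\eps\le\kappa_s\le0,\qquad \frac{d(\kappa k)}{dk}\ge1-2\eps .
\end{equation}

We introduce the measure
\[
d\nu=|\nabla f|\,dx=\Phi'(|x|)\,d\mu .
\]
Its radial part is $k\rho\,ds$, and its total mass $\Lambda$ is finite by \eqref{eq:ode}. Define $J$ on $[0,\Lambda]$ by $J(\nu(B_r^c))=\rho(r)$ and $J(0)=J(\Lambda)=0$. Then
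\begin{equation}\label{eq:J}
J'=1-\frac mk,\qquad JJ''=-\frac{m\kappa}{k^2},
\end{equation}
so $J$ is concave. We set
\[
\tJ(t)=J(\min(t,\Lambda-t)),\qquad a_0=J'(\Lambda/2).
\]

\begin{lemma}\label{lem:J}
One has $\tJ\le J$ and $0<a_0\le 3/m$. Moreover $a_0^2\le2\kappa_1/m$, where $\kappa_1$ is the value of $\kappa$ at $k_1=m/(1-a_0/2)$.
\end{lemma}

\begin{proof}
Using $k$, or the slope $b=1-m/k$, as variable, \eqref{eq:ode} gives
\begin{equation}\label{eq:level}
\log\frac{\rho_0}{\rho}=\int_m^k\frac{(j-m)\,dj}{j\,\kappa(j)}=\int_0^{1-m/k}\frac{mb\,db}{\kappa\,(1-b)^2}.
\end{equation}
For $0<y<\rho_0$, let $k_-<m<k_+$ correspond to the two radii where $\rho=y$. Put $x_\pm=|k_\pm-m|$ and $a_\pm=x_\pm/k_\pm$. The $\nu$-masses outside the larger sphere and inside the smaller one are $t_\pm(y)=\int_0^y dy'/a_\pm(y')$. As $\kappa(1-b)^2$ decreases strictly with $b$, \eqref{eq:level} shows that $a_+<a_-$. Thus $t_+>t_-$. It follows that the maximum point $t_0=t_+(\rho_0)$ of $J$ exceeds $\Lambda/2$, so $a_0>0$, and that $J(t)\le J(\Lambda-t)$ for $t\le\Lambda/2$.

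Let $h=m\kappa_0$ and define $x$ by $1/x=1/x_-+1/h$. By \eqref{eq:eps}, for $z>0$ we have $\kappa k\ge h-z$ at $k=m+z$, and $\kappa k\le h+z$ at $k=m-z$. If we had $x_+<x$, the substitution $z'=hz/(h-z)$ would give
\[
\log\frac{\rho_0}y<\int_0^x\frac{z\,dz}{h-z}\le\int_0^x\frac{hz\,dz}{(h-z)^2}=\int_0^{x_-}\frac{z'\,dz'}{h+z'}\le\log\frac{\rho_0}y .
\]
So $x_+\ge x$, and
\[
\frac1{a_+}-\frac1{a_-}=2+\frac m{x_+}-\frac m{x_-}\le\frac3{\kappa_0}.
\]
Integrating in $y$, we get $t_0-\Lambda/2\le3\rho_0/(2\kappa_0)$. On $[\Lambda/2,t_0]$, concavity gives $J\ge\rho_0/2$, hence $|J''|\le2\kappa_0/(m\rho_0)$. Therefore $a_0\le3/m$. Finally, $J(\Lambda/2)\ge\rho_0/2$ and \eqref{eq:level} give $\log2\ge\int_{a_0/2}^{a_0}mb\,db/\kappa_1$, which implies the last claim.
\end{proof}

In particular $\tJ$ is concave, $1$-Lipschitz and increasing on $[0,\Lambda/2]$. The next lemma is the usual one-dimensional argument for concave profiles (compare \cite{bobkov96}).

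\begin{lemma}\label{lem:radial}
Every radial set $E$ satisfies $P(E)\ge\tJ(\nu(E))$.
\end{lemma}

\begin{proof}
Assume $P(E)<\infty$. In the variable $t=\nu(B_r^c)$, the set $E$ is a countable union of separated intervals $(t_i,t_i')$, and $P(E)=\sum_i(J(t_i)+J(t_i'))$. The function $t\mapsto J(\operatorname{dist}(t,\Lambda\mathbb Z))$ extends $\tJ$, and it is continuous, even and subadditive. Hence $\tJ(\sum_i(t_i'-t_i))\le\sum_i(\tJ(t_i)+\tJ(t_i'))\le P(E)$.
\end{proof}

For $0<p\le1/2$, define $R_p$ by $\mu(B_{R_p}^c)=p$, and put $t_p=\nu(B_{R_p}^c)$. Since $\Phi'$ is non-increasing, every Borel set $G$ satisfies
\begin{equation}\label{eq:bath}
\nu(G)-t_p=\int_{G\triangle B_{R_p}^c}\big|\Phi'(|x|)-\Phi'(R_p)\big|\,d\mu+\Phi'(R_p)\,(\mu(G)-p).
\end{equation}
If $\mu(E)=p$, we may apply this to $E$ and to $E^c$, and find $t_p\le\min(\nu(E),\nu(E^c))\le\Lambda/2$. Therefore
\begin{equation}\label{eq:gain}
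\tJ(\nu(E))-\rho(R_p)\ge a_0\big[\min(\nu(E),\nu(E^c))-t_p\big]\ge0 .
\end{equation}

\section{Isoperimetric inequality}

The main task of this section is to extend Lemma \ref{lem:radial} to all sets when $D$ is large. The letters $c,C$ denote positive absolute constants, which may change from line to line. ``Large'' means larger than an absolute constant. Recall that $m>D$, so $m$ is large whenever $D$ is.

\subsection{An auxiliary variational problem}\label{sec:aux}

We identify $\R^n\setminus\{0\}$ with the Riemannian cylinder $\R\times S^{n-1}$ through $x\mapsto(s,x/|x|)$, and normalize the volume of the sphere. Then $P$ is the perimeter with density $\rho$, and $\nu$ has density $k\rho$.

Suppose that $D$ is large and that $P(E)-\tJ(\nu(E))$ is negative for some set $E$. Since $\nu$ is finite, compactness and lower semicontinuity provide a minimizer $E$ of this functional. Passing to the complement if needed, we have
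\[
0<t:=\nu(E)\le\Lambda/2,\qquad P:=P(E)<J(t).
\]
This set is fixed until the end of Section \ref{sec:half}.

Since $\tJ$ is Lipschitz, $E$ is locally an almost minimizer of perimeter. Its boundary therefore consists of a smooth hypersurface $\Sigma$ and a closed singular set of dimension at most $n-8$ \cite{maggi,morgan}. On compact sets, the singular set can be cut off by Lipschitz functions with values in $[0,1]$ that tend to $1$ on $\Sigma$ and whose gradients tend to $0$ in $L^2(\Sigma)$ \cite{MR,SZ}.

Integrals without a domain are over $\Sigma$, with the weighted area, so that $\int1=P$. Let $N$ be the unit normal pointing into $E$, and $A=\nabla N$ the second fundamental form. Let $\nabla$ and $\Delta$ be the gradient and the weighted Laplacian of $\Sigma$. Put
\[
u=\langle N,\partial_s\rangle,\qquad \sigma^2=|\nabla s|^2=1-u^2,\qquad B=|A|^2+\operatorname{Ric}(N,N).
\]
Then $\nabla u=A\nabla s$ and
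\begin{equation}\label{eq:ric}
B\ge|A|^2+(m-1)\sigma^2 .
\end{equation}
By Lemma \ref{lem:radial}, $E$ is not radial, so $\sigma\not\equiv0$.

Moving $\Sigma$ with velocity $\eta N$ changes $P$ at rate $\int(\operatorname{tr}A+(m-k)u)\eta$, and $\nu(E)$ at rate $-\int k\eta$. Hence there is a constant $a$ such that
\begin{equation}\label{eq:EL}
\operatorname{tr}A+(m-k)u+ak=0 .
\end{equation}
Minimality gives $a=J'(t)\in(0,1)$ if $t<\Lambda/2$, and $|a|\le a_0$ if $t=\Lambda/2$. We set
\[
\xi=1-au>0 .
\]
The linearization of the left side of \eqref{eq:EL} is $-L\eta$, where
\[
L=\Delta+V,\qquad V=B+\kappa k\,u(u-a).
\]
This is the computation of \cite[Proposition 3.6]{RCBM}, with one more term coming from $ak$. The second variation of $P-a\nu$ is $Q(\eta)=\int(|\nabla\eta|^2-V\eta^2)$. For compactly supported $\eta$, minimality gives
\begin{align}
Q(\eta)&\ge0 &&\text{if }\textstyle\int k\eta=0,\label{eq:S0}\\
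Q(\eta)&\ge J''(t)\Big(\int k\eta\Big)^2 &&\text{if }t<\Lambda/2.\label{eq:S1}
\end{align}
Translations in $s$ are isometries, with normal speed $u$. So $Lu=\kappa k(u-a)$. The unweighted Laplacian of $s$ is $-u\operatorname{tr}A$. Altogether,
\begin{equation}\label{eq:L}
Lu=\kappa k(u-a),\qquad L\xi=B+\kappa k(u-a)^2,\qquad \Delta s=m-k\xi .
\end{equation}
Multiplying the last equation by a smooth function $G(s,u)$ and integrating by parts, we get
\begin{equation}\label{eq:ibp}
\int k\xi\,G=\int\big(mG+\sigma^2G_s+G_u\,A(\nabla s,\nabla s)\big),
\end{equation}
at first for $G$ depending on $s$ only and compactly supported. Note that $|A(\nabla s,\nabla s)|\le\sigma^2|A|$. The next lemma removes the support conditions. We write $v=m/k$.

\begin{lemma}\label{lem:cut}
The functions $(k+v)^6$ and $(1+v)^2|A|^2$ are integrable, and
\begin{equation}\label{eq:mom}
(1-|a|)\int k^{j+1}\le(m+j)\int k^j,\qquad j=0,1,\dots
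\end{equation}
Inequalities \eqref{eq:S0} and \eqref{eq:S1} hold on the span of $1,u,v$, and $Q(\eta,\eta')=-\int\eta L\eta'$ on the span of $1,u$. Identity \eqref{eq:ibp} holds whenever $G,G_s=O((k+v)^5)$ and $G_u=O((1+v)^2)$.
\end{lemma}

\begin{proof}
Compare $E$ with $E\cap\{s>s_1\}$. The area of $\Sigma\cap\{s<s_1\}$ is then at most $\rho|_{s=s_1}+\nu(s<s_1)$, which is $O(e^{ms_1})$ as $s_1\to-\infty$. There $v=O(e^{-s})$, so $v^6$ is integrable.

Apply \eqref{eq:ibp} to $\chi(s)k^j$, where $\chi$ increases from $0$ to $1$ on $[-i-1,-i]$ and decreases back to $0$ on $[i,i+1]$. The error from the first interval tends to $0$ as $i\to\infty$, and the error from the second has a favorable sign. This proves \eqref{eq:mom} and, by induction, that all moments of $k$ are finite.

Cutting off also the singular set, we find compactly supported Lipschitz functions $0\le\chi_i\le1$ on $\Sigma$ with $\chi_i\to1$ and $\int(k+v)^6|\nabla\chi_i|^2\to0$. Fix a compactly supported $\eta_0$ with $\int k\eta_0=1$. Apply \eqref{eq:S0} to $\chi_i(1+v)$ minus the appropriate multiple of $\eta_0$. These multiples are bounded, so Fatou's lemma gives $\int(1+v)^2|A|^2<\infty$. Since $|\nabla u|\le|A|$ and $|\nabla v|\le v$, the remaining claims follow by multiplying by $\chi_i$, correcting by $\eta_0$ in \eqref{eq:S0}, and using dominated convergence.
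\end{proof}

The number $D$ controls $\eps$ only where $k$ is not small. The following lemma shows that this is enough. Put $\mathcal R=\int\xi\sigma^2(1+|A|)$.

\begin{lemma}\label{lem:key}
If $K\ge0$ and $D\ge12(K+2)^2$, then
\[
\int\xi\big(|A|^2+m\eps\sigma^2\big)\ge\frac D4\int\xi\sigma^2+K\mathcal R .
\]
\end{lemma}

\begin{proof}
Let $F=\xi\sigma^2$, a function of $u$. Since $\sigma^2\le2(1-|u|)\le2\xi$, we have $|F_u|\le4\xi$. Apply \eqref{eq:ibp} to $F/(k+m)$ and use $\xi\le2$. This yields
\[
3\int\frac{k}{k+m}F\ge\int F-\frac4m\mathcal R .
\]
By \eqref{eq:eps}, $m\eps\ge Dk/(k+m)$. As $D<m$, we obtain $\int m\eps F\ge\frac D3\int F-2\mathcal R$. To conclude, note that $(K+2)\mathcal R\le\int\xi|A|^2+(K+2)^2\int F$.
\end{proof}

\subsection{Minimizers of less than half the mass}

\begin{proposition}\label{prop:less}
If $D$ is large, the case $t<\Lambda/2$ is impossible.
\end{proposition}

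\begin{proof}
We test \eqref{eq:S1} with $\xi$. Let $k_*=m/(1-a)$ and $\kappa_*$ be the values of $k$ and $\kappa$ at the radius where $\nu(B_r^c)=t$. By \eqref{eq:ibp}, $\int k\xi=mP$. Using $P<J(t)$ and \eqref{eq:J}, we get
\begin{equation}\label{eq:upper}
-Q(\xi)\le|J''(t)|\,m^2P^2\le m(1-a)^2\kappa_*P .
\end{equation}
On the other hand, \eqref{eq:L} and \eqref{eq:ibp} with $G=\kappa(u-a)^2$ give
\[
-Q(\xi)=\int\Big(\xi B+m\kappa(u-a)^2+\kappa_s\sigma^2(u-a)^2+2\kappa(u-a)A(\nabla s,\nabla s)\Big).
\]
We have $|u-a|\le\xi\le2$ and $|\kappa_s|\le1/4$. Since $a>0$, we also have
\[
(u-a)^2+\xi\sigma^2-(1-a)^2=a(1-u)^2(2+u)\ge0 .
\]
Together with \eqref{eq:ric} and Lemma \ref{lem:key}, this implies
\[
-Q(\xi)\ge m(1-a)^2\int\kappa+\int\xi\big(|A|^2+m\eps\sigma^2\big)-2\mathcal R>m(1-a)^2\int\kappa .
\]
The mean of $k$ over $\Sigma$ is at most $k_*$, because $(1-a)\int k\le\int k\xi=mP$. As $\kappa$ is a convex non-increasing function of $k$, Jensen's inequality gives $\int\kappa\ge\kappa_*P$. This contradicts \eqref{eq:upper}.
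\end{proof}

\subsection{Minimizers of half the mass}\label{sec:half}

Now let $t=\Lambda/2$. Here $\tJ$ has a corner and only \eqref{eq:S0} is available. In exchange we know that $|a|\le3/m$, so $3/4\le\xi\le5/4$. We first show that $u$ is close to a small constant, as it is for a hyperplane through the origin. We then show that such a hypersurface is unstable. Put
\[
\bu=\frac{\int ku}{\int k},\qquad W=\int\kappa k(u-\bu)^2 .
\]
The identity $\int k\xi=mP$ becomes
\begin{equation}\label{eq:meank}
(1-a\bu)\int k=mP .
\end{equation}

\begin{lemma}\label{lem:flat}
If $D$ is large, then $|\bu|\le1/2$ and $W\le C\int\kappa^2$.
\end{lemma}

\begin{proof}
Let $S=\int\kappa k\sigma^2>0$. Identity \eqref{eq:ibp} with $G=\kappa\sigma^2$, and the bound $\xi\ge1-3/m$, give $S\le m\int\kappa\sigma^2+C\mathcal R$. By \eqref{eq:ric} and Lemma \ref{lem:key},
\begin{equation}\label{eq:BS}
\int B-\Big(1+\frac{\eps_0}8\Big)S\ge\int\big(|A|^2+m\eps\sigma^2\big)-\frac D8\int\sigma^2-C\mathcal R\ge0 .
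\end{equation}
We test \eqref{eq:S0} with $u-\bu$. By \eqref{eq:L},
\begin{align*}
0\ge-Q(u-\bu)&=\int\kappa k(u-a)(u-2\bu)+\bu^2\int V\\
&=\int\kappa k\xi(u-\bu)^2+\bu^2\Big(\int B-S\Big)-a\int\kappa k\sigma^2(u-2\bu),
\end{align*}
where the second equality is a polynomial identity in $u$. With \eqref{eq:BS} and the Cauchy--Schwarz inequality, we find
\[
\frac W2+\frac{\eps_0}8\bu^2S\le|a|\sqrt{SW}+|a\bu|S .
\]
Young's inequality turns this into $\frac14W+\frac{\eps_0}{16}\bu^2S\le5a^2S/\eps_0$. Thus $|\bu|\le9|a|/\eps_0\le27/D\le1/2$, and $W\le20a_0^2S/\eps_0$.

Next, $a_0^2/\eps_0\le C\kappa_1/m$ by Lemma \ref{lem:J}. Indeed, if $\kappa_1\ge1/2$, we use $a_0^2/\eps_0\le9/(mD)$. If $\kappa_1<1/2$, then \eqref{eq:eps} and $k_1\le2m$ give $\eps_0\ge1/4$, and we use $a_0^2\le2\kappa_1/m$. Hence $W\le C\kappa_1S/m$.

By \eqref{eq:meank} and $|\bu|\le1/2$, the mean of $k$ is at most $k_1$. So Jensen's inequality gives $\kappa_1\le P^{-1}\int\kappa\le(P^{-1}\int\kappa^2)^{1/2}$. Finally, \eqref{eq:mom} gives $S\le(\int k^2\int\kappa^2)^{1/2}\le Cm(P\int\kappa^2)^{1/2}$.
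\end{proof}

Our last test function is
\[
\eta=v-(1-a\bu).
\]
By \eqref{eq:meank}, $\int k\eta=0$. Since $\eta_s=-\kappa v$, the function $\eta$ is not identically zero on $\{\sigma\ne0\}$. We introduce
\begin{gather*}
X=\int|\nabla\eta|^2=\int\kappa^2v^2\sigma^2,\qquad T=m\int\eps\sigma^2\eta^2,\\
Y=\int(\kappa+\eps\sigma^2)\eta^2,\qquad U=\int\kappa(1+v^2)(u-\bu)^2 .
\end{gather*}
Observe that $Y\ge\int\sigma^2\eta^2>0$. Put $\vartheta=\kappa^2-\kappa_s$, so that $0\le\vartheta\le\kappa$ by \eqref{eq:eps}. We have $m-k\xi=k(\eta+a(u-\bu))$. Applying \eqref{eq:ibp} to $\kappa v\eta$, $\kappa^2v^2$ and $\kappa v\eta^3$, we obtain
\begin{align}
m\int\kappa\eta^2+am\int\kappa\eta(u-\bu)&=X+\int\vartheta v\eta\sigma^2,\label{eq:i1}\\
m\int\kappa^2v\eta+am\int\kappa^2v(u-\bu)&=2\int\kappa\vartheta v^2\sigma^2,\label{eq:i2}\\
m\int\kappa\eta^4+am\int\kappa\eta^3(u-\bu)&=\int\big(3\kappa^2v^2\eta^2+\vartheta v\eta^3\big)\sigma^2.\label{eq:i3}
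\end{align}

\begin{lemma}\label{lem:est}
If $D$ is large, then
\[
U\le CY,\qquad X\le CmY,\qquad \Big|\int\kappa^2v\eta\Big|\le CY,\qquad T\ge cDY .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:i1} we get $X\le mY+3\sqrt{YU}+\sqrt{XY}$, so $X\le C(mY+U)$. Since $|\bu|\le1/2$,
\begin{equation}\label{eq:quarter}
\sigma^2+(u-\bu)^2\ge1/4 .
\end{equation}
Also $v-\eta\ge1/2$. Therefore $1\le C(v^2\sigma^2+\eta^2+(u-\bu)^2)$, and
\[
\int\kappa^2\le C(X+Y+U)\le C(mY+U).
\]
Distinguishing $v\ge2$ from $v<2$, we see that $1+v^2\le C\eta^2+Ck/m$. By Lemma \ref{lem:flat}, it follows that $U\le CY+CW/m\le CY+CU/m$. As $m$ is large, $U\le CY$. Consequently $X+\int\kappa^2\le CmY$.

The third estimate follows from \eqref{eq:i2}, which bounds $|\int\kappa^2v\eta|$ by $2X/m+|a|(U\int\kappa^2)^{1/2}$.

Since $v\le|\eta|+2$, identity \eqref{eq:i3} gives $m\int\kappa\eta^4\le C\int\kappa(\eta^2+\eta^4)$. Thus $\int\kappa\eta^4\le CY/m$. Where $v\le2$ we have $m\eps\ge D/2$, and where $v>2$ we have $\eta^2\le C\eta^4$. So, by \eqref{eq:quarter},
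\[
\frac14\int\kappa\eta^2\le\int\kappa\sigma^2\eta^2+\int\kappa\eta^2(u-\bu)^2
\le\frac{2T}D+\frac{CY}m+2\Big(U\int\kappa\eta^4\Big)^{1/2}.
\]
Hence $Y=\int\kappa\eta^2+T/m\le CT/D+CY/\sqrt m$, and the last term can be absorbed.
\end{proof}

\begin{proposition}\label{prop:half}
If $D$ is large, the case $t=\Lambda/2$ is impossible.
\end{proposition}

\begin{proof}
Let
\[
g(u)=\frac{u(u-a)}{\xi}=u^2-\frac{au\sigma^2}{\xi}.
\]
Then $|g|+|g'|\le C$ and $mg\ge mu^2-4\sigma^2$. By \eqref{eq:ibp} with $G=\kappa\eta^2g$,
\[
\int\kappa k\,u(u-a)\eta^2=\int\eta^2\big(m\kappa g+\kappa_sg\sigma^2+\kappa g'A(\nabla s,\nabla s)\big)-2\int\kappa^2v\eta g\sigma^2 .
\]
We add $\int B\eta^2$ and absorb the term that is linear in $A$ into $|A|^2\eta^2$. This gives
\[
\int V\eta^2\ge m\int(\sigma^2+\kappa u^2)\eta^2-CY-2\int\kappa^2v\eta g\sigma^2 .
\]
Now subtract $X$, using \eqref{eq:i1} and $\sigma^2+\kappa u^2-\kappa=\eps\sigma^2$. With $F(u)=(1-u^2)(1-2g(u))$, the result is
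\[
-Q(\eta)\ge T-CY-am\int\kappa\eta(u-\bu)+\int\kappa^2v\eta F(u)-\int\kappa_sv\eta\sigma^2 .
\]
We bound the last three terms in absolute value by Lemma \ref{lem:est}. The first is at most $3\sqrt{YU}\le CY$. Since $|F|+|F'|\le C$, the second is at most
\[
|F(\bu)|\,\Big|\int\kappa^2v\eta\Big|+C\sqrt{YU}\le CY .
\]
Since $|\kappa_s|\le\kappa\eps$, the third is at most $\sqrt{XT/m}\le T/2+CY$. Therefore
\[
-Q(\eta)\ge T/2-CY\ge(cD-C)Y>0,
\]
which contradicts \eqref{eq:S0}.
\end{proof}

\subsection{Isoperimetric inequality for large $D$}

Propositions \ref{prop:less} and \ref{prop:half} prove the following inequality.

\begin{theorem}\label{th:nu}
There is an absolute constant $C_0$ such that, if $\mu\in\mathcal F_n$ and $D(\mu)\ge C_0$, then every Borel set $E\subset\R^n$ satisfies
\begin{equation}\label{eq:main}
P(E)\ge\tJ\Big(\int_E|\nabla f|\,dx\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:scale}
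On the cylinder, the proof uses only \eqref{eq:ode}, the assumptions on $\eps$, the inequality $\sup k>m$ and the bound \eqref{eq:ric}. It therefore applies when $m$ is any real number and the round factor, of any radius, has Ricci curvature at least $m-1$.
\end{remark}

\begin{theorem}[Isoperimetry for radial log-convex measures]\label{th:iso}
Let $\mu\in\mathcal F_n$ satisfy $D(\mu)\ge C_0$ or, more generally, $D(\mu)>0$ and \eqref{eq:main}. Let $E$ be a Borel set with $\mu(E)=p\in(0,1)$.
\begin{enumerate}[i)]
\item If $p<1/2$, then $P(E)\ge\rho(R_p)$, with equality if and only if $E=B_{R_p}^c$.
\item If $p>1/2$, then $P(E)\ge\rho(R_{1-p})$, with equality if and only if $E=B_{R_{1-p}}$.
\item If $p=1/2$, then $P(E)\ge\rho(R_{1/2})$, with equality if and only if $E$ is $B_{R_{1/2}}$ or its complement.
\end{enumerate}
\end{theorem}

\begin{proof}
Passing to the complement, we may assume $p\le1/2$. The inequality follows from \eqref{eq:main} and \eqref{eq:gain}. Equality forces $\nu(E)=t_p$ or $\nu(E^c)=t_p$. Since $D>0$, \eqref{eq:eps} shows that $\Phi''<0$ everywhere. So \eqref{eq:bath} gives either $E=B_{R_p}^c$, or $p=1/2$ and $E^c=B_{R_p}^c$.
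\end{proof}

\subsection{Symmetry breaking for small $D$}

Log-convexity alone, even strict, does not imply the conclusion of Theorem \ref{th:iso}.

\begin{theorem}\label{th:break}
There is an absolute constant $c_0>0$ such that, if $n\ge2$, $\mu\in\mathcal F_n$ and $D(\mu)\le c_0$, then no radial set of measure $1/2$ is extremal.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:radial} and \eqref{eq:gain}, it suffices to beat $B_R$, where $R=R_{1/2}$. The constants implied by $O$ and $\asymp$ below are absolute. Dilations preserve $\mathcal F_n$ and $D$, so we may assume $r_0=m$, that is, $\Phi'(m)=1$. On $[m/8,8m]$ we have $k\le8m$, hence $\eps\le8D/m$ and
\begin{equation}\label{eq:near}
\Phi'=1+O(D/n),\qquad \Phi''=O(D/n^2).
\end{equation}

\textit{Step 1. We show that $m\le R\le n+1/4$.} The lower bound holds because $t_{1/2}\le\Lambda/2<\nu(B_{r_0}^c)$. For the upper bound, note that the law of $s$ has density $r\rho$, with logarithmic derivative $n-k$. Let $k=n\pm x_\pm$ at the two points where $r\rho=y$. As in \eqref{eq:level}, the two integrals $\int_0^{x_\pm}z\,dz/(\kappa k)|_{k=n\pm z}$ are equal. By \eqref{eq:eps}, $\kappa k$ is non-decreasing for $k\le2n$ when $D\le1/8$. As $x_-<n$, it follows that $x_+\ge x_-$. Hence
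\[
\mu(k>n)=\int\frac{dy}{x_+}\le\int\frac{dy}{x_-}=\mu(k<n).
\]
So $k\le n$ at $R$, and \eqref{eq:near} gives $R\le n+1/4$ when $D$ is small.

\textit{Step 2. A family of competitors.} For $\ell\in[m-1/2,n+1/2]$, put
\[
\tau=n+1-\ell\in\Big[\frac12,\frac52\Big],\qquad
\gamma=\frac{\tau\ell}{n+1}\asymp1,\qquad
b_2=\frac{\tau}{2(n+1)},\qquad b_3=-\frac{\gamma}{2(n+2)}.
\]
Let $0\le h\le h_0$, where $h_0$ is a small absolute constant, and let $z=x_1/|x|$. Consider the set $\{|x|<r(z)\}$, where
\[
\frac1{r(z)}=w(z)=\frac{1+hz+b_2h^2z^2+b_3h^3z^3}{\ell}.
\]
The radial component of its outer normal is
\[
u=\Big(1+(1-z^2)\frac{w_z^2}{w^2}\Big)^{-1/2}
=1-\frac{h^2}2(1-z^2)\big(1-2(1-2b_2)hz\big)+O(h^4).
\]
Its Euclidean principal curvatures are $u(w-zw_z)$, with multiplicity $n-2$, and $u^3(w-zw_z+(1-z^2)w_{zz})$. Their sum $H$ therefore satisfies
\begin{align*}
\ell(H-u)={}&(\tau-3)u+u^3-\big((n-2)u+u^3\big)(b_2h^2z^2+2b_3h^3z^3)\\
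&+u^3(1-z^2)(2b_2h^2+6b_3h^3z).
\end{align*}
The coefficient of $h^2$ is $-\frac\tau2(1-z^2)-(n+1)b_2z^2+2b_2$, which does not depend on $z$. The coefficient of $h^3$ is
\[
(\gamma+6b_3)z(1-z^2)-2(n-1)b_3z^3=\frac{n-1}{n+2}\,\gamma z .
\]
Since $\tau$, $nb_2$ and $nb_3$ are bounded, the remainder is $O(h^4)$ in $C^1([-1,1])$. By \eqref{eq:near}, the weighted mean curvature $\mathcal H=H-\Phi'(r)u$ satisfies
\begin{equation}\label{eq:Hz}
\mathcal H_z\ge(ch^3-CDh)/n .
\end{equation}

\textit{Step 3. Fixing the measure.} Let $d\omega$ be the uniform probability on the sphere. Put $M=\int\rho(r(z))\,d\omega$, and let $\mathbb E$ denote the mean for $M^{-1}\rho(r(z))\,d\omega$. We have $(\log\rho)'(r)=mw-\Phi'(r)=hz+O(1/n)$ and $r_z=-\ell h(1+O(h|z|))$. Hence
\[
\partial_z\log\rho(r(z))=-\ell h^2z+O(h+nh^3z^2).
\]
In particular $\rho(r(z))=\rho_0\exp O(1+nh^2z^2)$. Recall that $\int e^{nz^2/4}d\omega\le\sqrt2$, and that $\{1/2\le\pm\sqrt n\,z\le1\}$ have $\omega$-measure at least $c$. It follows that $M\asymp\rho_0$ and $\operatorname{Var}z\asymp\mathbb Ez^2\asymp1/n$. Apply the identity $m\int z\varphi\,d\omega=\int(1-z^2)\varphi_z\,d\omega$ to $\varphi=\rho(r(z))$. We get $m\,\mathbb Ez=-\ell h^2\,\mathbb Ez+O(1)$, so $\mathbb Ez=O(1/n)$.

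Choose $\ell=\ell(h)$, with $\ell(0)=R$, so that the set has measure $1/2$. Since $\partial_\ell r=1+O(h)$ and $\partial_hr=-\ell z+O(nz^2)$, we have $\ell'=-\mathbb E\,\partial_hr/\mathbb E\,\partial_\ell r=O(1)$. By Step 1, $\ell(h)$ stays in the allowed interval if $h_0$ is small. The velocity $\dot r=\partial_hr+\ell'\partial_\ell r$ satisfies $\mathbb E\dot r=0$ and $\dot r_z=-\ell(1+O(h))$.

\textit{Step 4. The perimeter decreases.} If $z'$ is an independent copy of $z$, the first variation formula and \eqref{eq:Hz} give
\[
\frac{dP}{dh}=M\,\mathbb E[\mathcal H\dot r]
=\frac M2\,\mathbb E\big[(\mathcal H(z)-\mathcal H(z'))(\dot r(z)-\dot r(z'))\big]
\le\frac{\rho_0}n\,(CDh-ch^3).
\]
The integral of the right side over $[0,h_0]$ is negative when $D$ is small.
\end{proof}

\subsection{The sub-exponential and Cauchy examples}

\begin{corollary}\label{cor:ex}
\begin{enumerate}[i)]
\item Let $f$ be proportional to $e^{-|x|^q}$, $0<q\le1$. If $n\ge3$ and $q\le n/(n+8C_0)$, then \eqref{eq:main} and the conclusions of Theorem \ref{th:iso} hold. If $n\ge2$ and $q\ge n/(n+c_0)$, no radial set of measure $1/2$ is extremal.
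\item Let $f$ be proportional to $(1+|x|)^{-n-\alpha}$, $\alpha>0$, $n\ge2$. The first alternative occurs if $n+\alpha\le(n-1)^2/C_0$, and the second if $n+\alpha\ge(n-1)^2/c_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the two cases $D=m(1-q)$ and $D=m^2/(n+\alpha)$. Only the first claim of $i)$ needs an argument. Its assumption implies $q\le m/(m+4C_0)$. If $q\ge1/2$, this gives $D\ge4C_0q\ge C_0$.

If $q<1/2$, dilate the cylinder by the factor $\theta=2q$, keeping the volume of the sphere normalized. Replace $s,k,m$ by $\theta s,k/\theta,m/\theta$. This leaves $P$, $\nu$ and $J$ unchanged, and \eqref{eq:ode} now holds with $\kappa=1/2$. The new sphere has Ricci curvature $(m-1)/\theta^2$. This is at least $m/\theta-1$, because $(1-\theta)(m-1-\theta)\ge0$ for $m\ge2$. The new value of $D$ is $m/(4q)\ge C_0$. So \eqref{eq:main} holds by Remark \ref{rem:scale}.
\end{proof}

\section{Quantitative isoperimetric inequality}\label{sec:quant}

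Following \cite{FPR}, we define the deficit and the asymmetry of a set $E$ of measure $p\le1/2$ by
\[
\delta(E)=P(E)-\rho(R_p),\qquad \lambda(E)=\mu(E\triangle B_{R_p}^c).
\]
Sets of larger measure are treated by passing to the complement. For $p=1/2$ one may replace $\lambda$ by $\min(\lambda,1-\lambda)$, the distance to the nearer extremal set, without changing the statement below.

\begin{theorem}\label{th:quant}
Let $\mu$ be as in Theorem \ref{th:iso} and let $0<p_1\le1/2$. There is $c_\mu=c_\mu(p_1)>0$ such that every Borel set $E$ of measure $p\in[p_1,1/2]$ and asymmetry $\lambda$ satisfies
\[
\delta(E)\ge c_\mu\big[(1-\lambda)^2+(1-2p)\big]\lambda^2 .
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] The exponent of $\lambda$ is optimal. Translate $B_{R_p}$ by $he_1$ and adjust its radius to keep its measure. The perimeter is a smooth even function of $h$. So the complement has deficit $O(h^2)$ and asymmetry of order $|h|$.
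\item[(b)] The anomaly found in \cite{FPR} persists. The centered ball of measure $p<1/2$ has asymmetry $2p$, while its deficit is $O(1-2p)$ as $p\to1/2$.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:quant}]
We have $\Phi''<0$, and $R_p$ stays in a compact subset of $(0,\infty)$. So there is $K=K(\mu,p_1)$ such that
\[
\mu\big(|\Phi'(|x|)-\Phi'(R_p)|<h\big)\le Kh\qquad\text{for all }h>0 .
\]
Taking $h=\mu(G)/(2K)$, we get $\int_G|\Phi'(|x|)-\Phi'(R_p)|\,d\mu\ge\mu(G)^2/(4K)$ for every set $G$. Note that $\mu(E^c\triangle B_{R_p}^c)=1-\lambda$. Combining \eqref{eq:main}, \eqref{eq:gain} and \eqref{eq:bath}, we obtain
\[
\delta(E)\ge a_0\min\Big(\frac{\lambda^2}{4K},\ \frac{(1-\lambda)^2}{4K}+\Phi'(R_{p_1})(1-2p)\Big).
\]
This implies the claim, since $\lambda^2\le1$ and $(1-\lambda)^2+(1-2p)\le2$.
\end{proof}

\section{Functional forms}\label{sec:func}

Weak Cheeger inequalities, and their duality with isoperimetry, are due to Bobkov \cite{bobkov07}. Inequalities with a weight on the left side were studied in \cite{BL,CGGR}. The results above give their best constants.

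\begin{proposition}
Let $\mu$ be as in Theorem \ref{th:iso}, and let $g$ be bounded and locally Lipschitz.
\begin{enumerate}[i)]
\item If $g$ has $\mu$-median $0$ and $0<\tau<1/2$, then
\[
\int|g|\,d\mu\le\beta(\tau)\int|\nabla g|\,d\mu+\tau\,(\sup g-\inf g),\qquad
\beta(\tau)=\sup_{\tau\le p\le1/2}\frac{p-\tau}{\rho(R_p)} .
\]
\item If $g$ has $\nu$-median $0$, then
\[
\int|g|\,\Phi'(|x|)\,d\mu\le\frac{\Lambda}{2J(\Lambda/2)}\int|\nabla g|\,d\mu .
\]
\end{enumerate}
In both cases the constant in front of the gradient term is optimal.
\end{proposition}

\begin{proof}
Let $E$ be one of the sets $\{g>h\}$ or $\{g<-h\}$, with $h>0$. In case $i)$, $\mu(E)\le1/2$, and Theorem \ref{th:iso} gives $\mu(E)\le\beta(\tau)P(E)+\tau$. In case $ii)$, $\nu(E)\le\Lambda/2$, and \eqref{eq:main} with the concavity of $J$ gives $P(E)\ge2J(\Lambda/2)\,\nu(E)/\Lambda$. Integrate over the range of $g$ and use the coarea formula. Optimality follows by approximating the indicator function of $B_r^c$ from below, with $r=R_p$ in case $i)$ and $\nu(B_r^c)=\Lambda/2$ in case $ii)$.
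\end{proof}

\end{document}
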